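# The Limits of Iterative Exhaustive Waterfill

Claude

*Autonomous unpublished manuscript*

Iterative Exhaustive Waterfill (IEWF) extends the Water Filling algorithm to commodities that split their traffic among several paths. Danna et al. proved that it always converges to an upward max-min fair flow. A network may have many such flows, and the convergence proof says neither which one is approached nor when it is safe to stop.

In this article we determine the values to which IEWF, run in exact arithmetic, can converge. With integer capacities and uniform initial splits, the limits of the smallest flow value are exactly the positive left computable reals. The limits of the value of an individual commodity are exactly the positive differences of two left computable reals. In particular, the smallest flow value can converge to Chaitin's $\Omega$. If rational initial splits may be chosen freely, then for any compact interval of positive numbers, each characterization holds within that interval in a single fixed network.

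Consequently, for every integer $R\ge2$ there is a network in which it is undecidable, given the initial splits, whether the smallest flow value converges to $1$ or to $R$. No computable stopping rule brings IEWF within a constant factor of its limit.

Additional Key Words and Phrases: Upward max-min fairness, waterfill, multicommodity flow, weakly computable reals, undecidability

## 1. INTRODUCTION

Max-min fairness is a standard way to divide the capacity of a network among competing commodities. When each commodity has one path, the fair allocation is found by Water Filling: all commodities grow at the same rate, and each stops when an edge of its path fills up [Bertsekas and Gallager 1992]. When a commodity has several paths, one must also decide how to split its traffic. The max-min fair allocation is then usually computed by a sequence of linear programs [Nace and Pióro 2008].

Danna et al. [2017] proposed a simpler procedure, *Iterative Exhaustive Waterfill* (IEWF). Each commodity holds *splits*, which tell it how to divide its growth among its paths. An iteration fills the network according to these splits, and the proportions in the resulting flow become the next splits. They proved that IEWF always converges, and that its limit satisfies a relaxation of max-min fairness which they named *Upward Max-Min Fairness* (UMMF). In their experiments, ten iterations were enough.

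UMMF flows are not unique, so the convergence theorem does not identify the output of the algorithm. This leaves two questions:

(1) To which flow values can IEWF converge?

(2) Can one tell, from the input or from the run so far, that the flow is close to its limit?

One might expect tame answers. The UMMF flows of a network with integer capacities form a finite union of rational polyhedra, and one of them can be found in polynomial time. We show, however, that the only restrictions on a limit are those visible in the convergence proof, and that the answer to the second question is no.

### 1.1. Our Contribution

*1.1.1. The Possible Limits.* A real number is *left computable* if it is the limit of a computable nondecreasing sequence of rationals. It is *weakly computable* if it is the difference of two left computable numbers. Both classes contain numbers that no algorithm can approximate to arbitrary precision.

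The smallest flow value never decreases during a run, so on rational input its limit is left computable. The proof of Danna et al. shows that the flow has finite total variation, so the limit of every commodity is weakly computable.

We prove the converse of both statements. For rationals $0<A<B$ we construct one network in which, as the rational initial splits vary, the smallest value converges to every left computable number in $[A,B]$ (Theorem 5.1). A second network does the same for one commodity and every weakly computable number in $[A,B]$ (Theorem 5.2). If the network may depend on the number, then uniform initial splits suffice (Corollary 5.3).

*1.1.2. No Stopping Rule.* Our construction is effective. It therefore gives, for every integer $R\ge2$, a fixed network in which every computable stopping rule that always stops falls short of the limit by a factor of at least $R$, for some initial splits (Corollary 5.4). It also gives a single run in which the number of iterations needed for $n$ bits of precision eventually exceeds every computable function of $n$ (Corollary 5.5).

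These results concern exact arithmetic and specially built networks with explicitly listed paths. They measure the distance of a run from its own limit, not from the nearest UMMF flow.

*1.1.3. Computing with Waterfill.* Our main tool is a way to program IEWF. We show that an iteration can divide each split by a prescribed piecewise linear function of all the splits, subject to a timing condition (Lemma 3.4).

Because the total variation is finite, an infinite computation must be carried out with signals that tend to zero. We therefore simulate a counter machine at geometrically shrinking amplitude. A second component turns these vanishing signals into changes of prescribed order of magnitude, and can do so infinitely often. Finally, the machine simulates the network in which it runs and steers it to the desired limit.

### 1.2. Related Work

The closest work is that of Danna et al. [2017], whose convergence proof supplies one direction of our characterization. Namyar et al. [2024] study a different multipath iteration, the adaptive waterfiller, and prove that its limit, when it exists, satisfies a similar bottleneck condition. We make no claim about that algorithm.

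Predicting a particular algorithm can be much harder than the problem it solves. For the simplex method this was shown by Disser and Skutella [2019] and by Fearnley and Savani [2015]. Chazelle [2014] showed that a model of bird flocking converges, but may need a tower-of-twos number of steps. Andrade et al. [2022] proved that reachability is undecidable for replicator dynamics, and Hirota [2026] gave a rational game in which the probability of a basin of attraction is not computable. Our result concerns a discrete algorithm that converges on every input, and it identifies all of its limit values.

The encoding of machines by piecewise linear maps is standard; see Koiran et al. [1994] and Siegelmann and Sontag [1995]. Blondel et al. [2001] used such simulations to prove that stability of piecewise affine systems is undecidable. Monotone computable sequences with uncomputable limits go back to Specker [1949]. The connection between weakly computable numbers and finite variation is due to Ambos-Spies et al. [2000]. A well-known characterization of a dynamical quantity by a computability class is that of Hochman and Meyerovitch [2010].

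## 2. ITERATIVE EXHAUSTIVE WATERFILL

An *instance* consists of a directed graph with positive edge capacities and a finite set of commodities. Commodity $j$ has a source, a sink, and a nonempty list $P_j$ of simple paths between them. A flow $f$ assigns an amount $f(p)\ge0$ to each listed path, and the *value* of commodity $j$ is $v_j(f)=\sum_{p\in P_j}f(p)$. A feasible flow is UMMF if every path of every commodity $j$ contains a saturated edge that carries only commodities of value at most $v_j(f)$.

*Splits* are numbers $\lambda(p)\ge0$ that sum to $1$ on each $P_j$. They are *uniform* if they are constant on each $P_j$.

An iteration of IEWF starts from the zero flow with all paths open, and raises a *level* continuously from $0$. Each commodity with an open path grows at unit rate. It divides its growth among its open paths in proportion to their splits, or equally if these splits are all zero. A path closes when one of its edges becomes saturated, and the iteration ends when all paths are closed. Thus the value of a commodity is the level at which its last path closes. If the resulting flow is $f$, then the next splits are $f(p)/v_j(f)$ for $p\in P_j$. Positive splits remain positive.

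We use the following result of Danna et al. [2017, Theorems 4.3, 4.6 and 4.7, and the proof of Corollary 3.2].

THEOREM 2.1. *For every instance and all initial splits, the flows $f^1,f^2,\dots$ produced by IEWF converge to a UMMF flow. Moreover, $\sum_t|f^{t+1}(p)-f^t(p)|<\infty$ for every path $p$.*

LEMMA 2.2. *Suppose that the capacities and the initial splits are rational. Then the smallest value $\min_jv_j(f^t)$ is nondecreasing in $t$, and its limit is positive and left computable. The limit of each $v_j(f^t)$ is positive and weakly computable.*

PROOF. Each closing level solves a linear equation with rational coefficients, so $f^1,f^2,\dots$ is a computable sequence of rational vectors.

Let $\mu>0$ be the smallest value in $f^t$, and consider the next iteration at a level $\tau<\mu$. As long as no path has closed, each path $p$ carries at most $(\tau/\mu)f^t(p)$, so no edge is saturated. Hence every commodity reaches level $\mu$. This proves the first claim.

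By Theorem 2.1, the sum of the increases of $v_j(f^t)$ and the sum of its decreases are both finite. Both are left computable, and the limit is $v_j(f^1)$ plus their difference. $\square$

## 3. PROGRAMMING THE SPLITS

### 3.1. Weighted Systems

It is convenient to allow weights. A *system* has finitely many commodities, each with a finite nonempty set of *routes*, and finitely many constraints
$$\sum_p\omega_e(p)f(p)\le c(e),$$
with rational $\omega_e(p)\ge0$ and $c(e)>0$. Constraint $e$ *contains* $p$ if $\omega_e(p)>0$, and every route must be contained in some constraint. IEWF is defined as before. When a constraint becomes tight, the routes it contains close.

LEMMA 3.1. *From a system one can compute an instance with integer capacities whose commodities are copies of those of the system, with the following property. If every copy starts with the splits of its original, then in every iteration it has the value of its original.*

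*If positive rational initial splits of the system are also given, one can compute an instance that reproduces this run in the same sense from uniform initial splits.*

PROOF. Multiply each constraint by a positive integer so that its weights and its capacity are integers. Let $N$ be the largest weight, and make $N$ copies of each commodity, indexed by $\mathbb Z_N$. For each constraint $e$ create $N$ edges $(e,k)$, $k\in\mathbb Z_N$, of capacity $c(e)$. All these edges are vertex-disjoint. Copy $i$ of route $p$ uses $(e,k)$ exactly when $(i-k)\bmod N<\omega_e(p)$.

Each copy of a commodity has its own source and sink. Each of its paths visits the required edges in a fixed global order, joined by private connecting edges through new vertices. The connecting edges have larger capacity than all other edges, so they never saturate.

Edge $(e,k)$ is used by exactly $\omega_e(p)$ copies of $p$. If $e$ contains $p$, then every copy of $p$ uses some edge $(e,k)$. So, as long as all copies carry the flow of their originals, the edges $(e,k)$ saturate exactly when $e$ becomes tight, and they close all copies of the routes that $e$ contains. The first claim follows by induction on the closing events.

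For the second claim, write the splits of a commodity as $k_p/k$ with positive integers $k_p$, and first replace each route $p$ by $k_p$ routes with the same weights. These routes always close together. Starting from uniform splits, their total flow is the flow of $p$. $\square$

The next lemma is a version of the classical bottleneck criterion. It lets us verify the outcome of an iteration without tracing it.

LEMMA 3.2. *Suppose that all splits are positive. Assign a level $\tau(p)>0$ to each route, and let $f$ be the flow obtained by filling as in IEWF, but closing each route $p$ at level $\tau(p)$. Assume that $f$ is feasible, and that every route $p$ lies in a constraint that is tight for $f$ and contains only routes $p'$ with $\tau(p')\le\tau(p)$. Then the iteration outputs $f$.*

PROOF. Suppose that the two processes agree below level $\tau$. If $\tau(p)=\tau$, then the constraint promised for $p$ has reached its final load, so IEWF closes $p$. If $\tau(p)>\tau$, then the scheduled flow on $p$ keeps growing after level $\tau$. Since $f$ is feasible, every constraint containing $p$ has slack at level $\tau$, and IEWF leaves $p$ open. Thus the two processes have the same closing events. $\square$

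### 3.2. Cells and Gates

All affine functions below have rational coefficients. A function is *piecewise linear* if it is built from affine functions by addition, multiplication by rationals, $\min$, and $\max$. It is *homogeneous* if only linear functions are used.

Every piecewise linear function can be written as $P-Q$, where $P$ and $Q$ are minima of finitely many affine functions. Indeed, such differences are closed under sums and rational multiples, and
$$\min(P-Q,P'-Q')=\min(P+Q',P'+Q)-(Q+Q').$$
In the homogeneous case, $P$ and $Q$ are minima of linear functions. Then $|Q|$ is at most a constant times the norm of its argument.

Let $I$ be a finite set of *cells*, and let $\Lambda\subseteq(0,1)^I$.

*Definition 3.3 (Admissible).* A function $\delta$ on $\mathbb R^I$ is *admissible on* $\Lambda$ if $\delta=P-Q$ as above, and there are an affine function $h$ and a rational $K>0$ such that $|Q|\le Kh$ and $\delta\ge2h$ on $\Lambda$.

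LEMMA 3.4. *Let $\delta_i$, $i\in I$, be admissible on $\Lambda$. Let $c$ and $\omega_i$, $i\in I$, be positive rationals, and put*
$$D(\lambda)=1+\sum_{i\in I}\omega_i\lambda_i .$$
*There is a system with a commodity of two routes $p_i,q_i$ for each cell $i$, and otherwise only single-route commodities, that has the following property. If an iteration starts with split $\lambda_i$ on $p_i$, where $\lambda\in\Lambda$, then the smallest value in its output is $c/D(\lambda)$, and the next split of $p_i$ is*
$$\lambda_i'=\frac{\lambda_i}{1+\delta_i(\lambda)} .$$

PROOF. Write $\delta_i=P_i-Q_i$ with $P_i=\min_kP_{ik}$ and $Q_i=\min_kQ_{ik}$, and let $h_i,K_i$ be as in Definition 3.3. The single-route commodities are a *reader* $r$ and a *gate* $g_i$ for each cell. The first constraint is
$$f(r)+\sum_i\omega_if(p_i)\le c.\tag{1}$$

For an affine function $\ell(\lambda)=\ell_*+\sum_i\ell_i\lambda_i$, let $\langle\ell\rangle=\ell_*f(r)+\sum_i\ell_if(p_i)$. For all $i$ and $k$ consider the inequalities
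$$f(g_i)-\langle1+h_i+Q_{ik}/K_i\rangle\le0,\tag{2}$$
$$f(p_i)+f(q_i)+K_if(g_i)-\langle1+P_{ik}+K_i(1+h_i)\rangle\le0.\tag{3}$$
Add to each of them a positive rational multiple of (1), large enough to make the coefficients of $f(r)$ and of every $f(p_j)$ positive. The results are the remaining constraints of the system. When (1) is tight, they have the same slack as (2) and (3).

Let $\lambda\in\Lambda$ and $a=c/D(\lambda)$. We schedule
$$\tau(r)=\tau(p_i)=a,\qquad\tau(g_i)=a(1+h_i+Q_i/K_i),\qquad\tau(q_i)=a(1+\delta_i),$$
with all functions evaluated at $\lambda$. By admissibility, $a\le\tau(g_i)\le a(1+2h_i)\le\tau(q_i)$. The scheduled flow therefore has
$$f(r)=a,\qquad f(p_i)=a\lambda_i,\qquad f(g_i)=\tau(g_i),\qquad f(p_i)+f(q_i)=\tau(q_i).$$

It follows that (1) is tight and that $\langle\ell\rangle=a\ell(\lambda)$. The left side of (2) is $a(Q_i-Q_{ik})/K_i$, and the left side of (3) is $a(P_i-P_{ik})$. So the flow is feasible, and for each $i$ at least one constraint of each of these two types is tight.

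The hypothesis of Lemma 3.2 now holds, using (1) for $r$ and $p_i$, a tight constraint of type (2) for $g_i$, and a tight constraint of type (3) for $q_i$. The smallest value is $a$, and the new split of $p_i$ is $a\lambda_i/\tau(q_i)$. $\square$

## 4. A UNIVERSAL SYSTEM

### 4.1. Overview

Fix rationals $0<A<B$. We apply Lemma 3.4 to three groups of cells.

(1) The *core* simulates one step of a counter machine per iteration. At time $t$ it works at amplitude about $4^{-t}$. The machine communicates by raising and lowering a flag.

(2) The *amplifier* has a position $w$, a speed $x$, and a brake $y$. Raising the flag at time $T$ sets the speed to order $4^{-T}$. The speed stays there although the core keeps shrinking, so a pulse of about $4^T2^{-n}$ steps moves $w$ by about $2^{-n}$. When the flag is lowered, the brake grows exponentially until it is comparable to the speed, and then both collapse.

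(3) The *ballast* is one heavily weighted cell that moves much faster than $w$. It lets the smallest value cross all of $[A,B]$ while $w$ stays in the narrow range where the amplifier works.

### 4.2. The Machine

A *counter machine* has finitely many states and finitely many counters holding nonnegative integers. A step depends on the state and on which counters are zero. It changes the state and adds $-1$, $0$, $1$, or $2$ to each counter, never decrementing a zero counter. Some states are marked, and the *flag is up* when the machine is in one of them.

Counter machines with unit increments compute all partial computable functions [Minsky 1967]. Let $\varphi_0,\varphi_1,\dots$ be a standard enumeration of these functions.

LEMMA 4.1. *There are a counter machine $U$ and an integer $C_0\ge1$ with the following properties. Let $\pi\ge0$ and $t_0\ge\max(\pi,1)$. Start $U$ at time $t_0$ with $\pi$ and $t_0$ in two designated counters and zero in the others. Then no counter exceeds $t$ at time $t$.*

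*If $\varphi_\pi$ is total and $n_j=\varphi_\pi(j)$, then the flag is up exactly during intervals $[T_j,T_j')$, $j\ge1$, where*
$$T_j\ge n_j,\qquad T_{j+1}\ge10T_j',\qquad4^{T_j}2^{-n_j}\le T_j'-T_j\le C_0\,4^{T_j}2^{-n_j}.$$
*The machine reaches time $T_j'$, having completed $j$ pulses, whenever $\varphi_\pi(1),\dots,\varphi_\pi(j)$ are defined.*

PROOF. Two clock counters, called active and passive, always sum to the current time. An ordinary step adds $1$ to the active clock. A *transfer* step subtracts $1$ from the passive clock and adds $2$ to the active one. Outside pulses the passive clock is zero. Every other counter grows by at most $1$ per step, so no counter exceeds the time.

In round $j$, the machine computes $n=\varphi_\pi(j)$ into a counter and sets a work counter to $1$. It then raises the flag, at some time $T\ge n$, and exchanges the roles of the clocks. The passive clock now holds $T$.

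The machine empties the passive clock by $T$ transfer steps, each followed by two *turns*. A turn decrements the counter that held $n$ if it is positive, and otherwise doubles the work counter. After the last turn the flag is lowered.

There are $2T-n\ge T$ doublings, and doubling a value $V$ takes at least $V$ and at most $O(V)$ steps. Hence the length $L$ of the pulse is at least $2^{2T-n}$ and at most $O(T+2^{2T-n})=O(2^{2T-n})$.

Another counter records $L$, and the machine idles for at least $20L$ steps before the next round. The pulse ends at time $T'=T+L\le2L$, so the next one starts after time $10T'$. $\square$

Let $U$ have states $1,\dots,M$ and counters numbered $2,\dots,d$, and put $\kappa=1/(100M)$. A vector $z\in\mathbb R^d$ is a *code* of the configuration with state $q$ and counter values $k_2,\dots,k_d$ if
$$z_1=1+q/M+\varepsilon_1,\qquad z_i=1+2^{-k_i}(1+\varepsilon_i)\quad(i\ge2),$$
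where all *errors* satisfy $|\varepsilon_i|\le\kappa$. Every coordinate of a code lies in $[1,2.01]$.

For each state $q$ and each set of zero counters, consider the following box. The coordinate $z_1$ is within $\kappa$ of $1+q/M$. For $i\ge2$, the coordinate $z_i$ lies in $[1.99,2.01]$ if counter $i$ is zero, and in $[1,1.6]$ otherwise. These boxes are pairwise disjoint and contain the corresponding codes.

On each box, a step of $U$ is described by an affine map. It sends $z_1$ to $1+q'/M$, where $q'$ is the next state, and $z_i$ to $1+2^{-\Delta_i}(z_i-1)$, where $\Delta_i$ is the change of counter $i$.

Affine functions $\ell_X$ prescribed on finitely many disjoint rational boxes $X$ have a common piecewise linear extension, namely $\max_X(\ell_X(z)-K\operatorname{dist}_\infty(z,X))$ for large $K$. We thus obtain piecewise linear functions $\Phi=(\Phi_1,\dots,\Phi_d)$ and $\psi$ such that, for every code $z$:

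- $\Phi(z)$ is a code of the next configuration, with state error zero and unchanged counter errors;
- $\psi(z)$ is $1$ if the flag is up, and $0$ otherwise.

For a piecewise linear $G(z)$, define $\widehat G(u_0,\dots,u_d)$ by replacing each $z_i$ by $u_i$ and multiplying each constant term by $u_0$. This function is homogeneous, and it equals $u_0\,G(u_1/u_0,\dots,u_d/u_0)$ when $u_0>0$.

### 4.3. The System

There are core cells $0,\dots,d$, amplifier cells named $w,x,y$, and a ballast cell named $b$. We describe their splits in the affine coordinates
$$\lambda_i=\frac{1+u_i}2\quad(0\le i\le d),\qquad\lambda_w=w,\quad\lambda_x=w-x,\quad\lambda_y=w-y,\quad\lambda_b=b.$$
We write
$$s=u_0,\qquad z=(u_1/s,\dots,u_d/s),\qquad S=s+x+y,\qquad\sigma=\widehat\psi(u).$$
Let $\Lambda$ be the set of vectors in $(0,1)^I$ for which $s>0$, $z$ is a code, and $x,y\ge0$. On $\Lambda$, we have $\sigma=s$ if the flag is up and $\sigma=0$ otherwise.

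Put $c=B(d+6)$. The ballast has weight $\omega_b=W=2c/A$, and every other cell has weight $1$. Fix an integer $m\ge1$ with $W\cdot0.998^m\le1$. Define the *targets*
$$u_0^*=s/4,\qquad u_i^*=\widehat\Phi_i(u)/4\quad(1\le i\le d),$$
$$x^*=\max(x-2y,\ 50\sigma),\qquad y^*=\max(\min(2y,x)+s-50\sigma,\ 0),$$
and the functions
$$\delta_i=u_i-u_i^*\quad(0\le i\le d),\qquad\delta_b=8mS,$$
$$\delta_w=4S,\qquad\delta_x=4S+2(x^*-x),\qquad\delta_y=4S+2(y^*-y).$$

On $\Lambda$ we have $0\le x^*\le\max(x,50s)$ and $0\le y^*\le x+s$. Therefore
$$0.49s\le\delta_i\le2s\quad(0\le i\le d),\qquad\delta_w,\delta_x,\delta_y,\delta_b\ge2S,\qquad\delta_w+\delta_x+\delta_y\le114S.\tag{4}$$

The core functions are homogeneous in $u$, and $\|u\|_\infty\le2.01s$ on $\Lambda$. So they are admissible with $h=s/5$. The other four functions are homogeneous in $(u,x,y)$, whose norm is at most $2.01S$. So they are admissible with $h=S$. Let $\mathcal S$ be the system given by Lemma 3.4. It depends only on $A$ and $B$.

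Substituting our coordinates into $\lambda_i'=\lambda_i/(1+\delta_i)$, we find that an iteration starting in $\Lambda$ acts by
$$u_i'=\frac{u_i^*}{1+\delta_i},\qquad w'=\rho w,\qquad b'=\frac b{1+8mS},\tag{5}$$
$$x'=\rho\big((1-\gamma_x)x+\gamma_xx^*\big),\qquad y'=\rho\big((1-\gamma_y)y+\gamma_yy^*\big),\tag{6}$$
where
$$\rho=\frac1{1+4S},\qquad\gamma_x=\frac{2(w-x)}{1+\delta_x},\qquad\gamma_y=\frac{2(w-y)}{1+\delta_y}.$$
For example,
$$x'=\frac w{1+\delta_w}-\frac{w-x}{1+\delta_x}=\rho\left(x+\frac{(w-x)(\delta_x-\delta_w)}{1+\delta_x}\right).$$

It remains to choose the initial splits. Put
$$C_1=2(d+1)+114+8mW,\qquad C=4080\,C_0C_1,$$
and fix a positive integer $t_{\min}$ such that
$$24\cdot2^{-t_{\min}}\le\kappa,\qquad204\cdot4^{-t_{\min}}\le\min\left(10^{-5},\frac1{4m}\right),\qquad C\,4^{-t_{\min}}<1.\tag{7}$$

Given a program $\pi$, let $t_0=\max(\pi,t_{\min})$. The *run of $\pi$* starts with $s=1/(4^{t_0}-1)$, with $z$ the error-free code of the initial configuration in Lemma 4.1, with $w=b=1/2$, and with $x=y=0$. These splits are positive, rational, and computable from $\pi$.

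We number the iterations $t_0,t_0+1,\dots$ and call these numbers *times*. A subscript $t$ denotes a quantity at the start of iteration $t$. In particular, $D_t$ is the value of $D$ at that moment.

### 4.4. The Core Follows the Machine

LEMMA 4.2. *At every time $t\ge t_0$, the split vector lies in $\Lambda$, $s_t=1/(4^t-1)$, and $z_t$ is a code of the configuration of $U$ at time $t$.*

PROOF. We use induction on $t$. The splits stay in $(0,1)$, since each is divided by a number that is at least $1$. In particular $w\le1/2$, so $\gamma_x,\gamma_y\in(0,1]$, and (6) keeps $x$ and $y$ nonnegative.

By (5), $s'=s/(4+3s)$, that is, $1/s'+1=4(1/s+1)$. This gives the formula for $s_t$, and hence
$$4^{-t}\le s_t\le2\cdot4^{-t},\qquad s_t/5\le s_{t+1}\le s_t/4.\tag{8}$$

Again by (5), $z_i'=\Phi_i(z)(1+\delta_0)/(1+\delta_i)$. Since $\delta_0=3s/4$, the bounds in (4) give
$$|z_i'-\Phi_i(z)|\le2.01\cdot1.25s\le3s.$$
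The new state error is therefore at most $3s_t\le\kappa$.

A counter is at most $t+1$ at time $t+1$, so its error changes by at most $2^{t+1}\cdot3s_t\le12\cdot2^{-t}$. The counter errors start at zero, and so they never exceed $24\cdot2^{-t_0}\le\kappa$. $\square$

Thus Lemma 3.4 applies to every iteration of the run. The smallest value in iteration $t$ is $c/D_t$, and $D_t$ is nonincreasing.

### 4.5. The Effect of a Pulse

Call a time *safe* if $w\ge0.499$. Call it *quiet* if
$$x\le2y,\qquad x\le s,\qquad y\le20s.$$
The initial time is both safe and quiet. Since $w$ is nonincreasing, every time before a safe time is safe.

LEMMA 4.3. *In the run of any program the following hold.*

(a) *If $T$ is quiet, then $S_t\le102s_T$ for all $t\ge T$. In particular, $S_t\le\min(10^{-5},1/(4m))$ for all $t$.*

(b) *If $D_t\ge d+6$, then $t$ is safe.*

(c) *We always have $D_t-D_{t+1}\le C_1S_t$. If $t$ is safe, then $D_t-D_{t+1}\ge S_t$, and $\rho,\gamma_x,\gamma_y\in[0.99,1]$ at time $t$.*

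PROOF. (a) By (6), $x'\le\max(x,50s)$ and $y'\le\max(y,x+s)$. Induction gives $x_t\le50s_T$ and $y_t\le51s_T$ for $t\ge T$. For the last claim take $T=t_0$ and use (7) and (8).

(b) Since $4mS\le1$, we have $(1+4S)^m\le\exp(4mS)\le1+8mS$. By (5), it follows that $2b\le(2w)^m$ at all times. If $w<0.499$, then $Wb<1$. There are $d+4$ other cells, so $D<1+(d+4)+1$.

(c) The decrease of $D$ is at most $\sum_i\omega_i\delta_i$, which is at most $C_1S$ by (4). At a safe time, $w$ alone decreases by $4Sw/(1+4S)\ge S$. The bounds on $\rho,\gamma_x,\gamma_y$ follow from $0.499\le w\le1/2$, $S\le10^{-5}$, and $\delta_x,\delta_y\le114S$. $\square$

Now suppose that $\varphi_\pi$ is total, and use the notation of Lemma 4.1. Put $E_0=t_0$ and $E_j=10T_j'$. The interval from $E_{j-1}$ to $E_j$ contains exactly one pulse. Let $t^*$ be the first time that is not safe, or $\infty$ if there is none.

LEMMA 4.4. *Let $j\ge1$ and $E_{j-1}\le t^*$.*

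(a) *If $E_{j-1}\le t\le\min(E_j,t^*)$, then $D_t\ge D_{E_{j-1}}-C\,4^{-E_{j-1}}-C\,2^{-n_j}$.*

(b) *If $E_j\le t^*$, then $E_j$ is quiet and $D_{E_j}\le D_{E_{j-1}}-2^{-n_j}$.*

PROOF. By induction on $j$, we may assume that $E_{j-1}$ is quiet. Write $T,T',n$ for $T_j,T_j',n_j$.

*Before the pulse.* Consider any safe time at which the flag is down and $x\le2y$. Then $x^*=0$ and $y^*=x+s$, so (6) and Lemma 4.3(c) give
$$x'\le x/100,\qquad0.98x\le y'\le y/100+x+s.\tag{9}$$
In particular $x'\le2y'$. If the time is also quiet, then by (8) we get $x'\le s'$ and $y'\le2.2s\le20s'$, so the next time is quiet. Hence all times from $E_{j-1}$ to $\min(T,t^*)$ are quiet.

At a quiet time $t$ we have $S_t\le22s_t\le44\cdot4^{-t}$. The sum of $S_t$ over these times is thus at most $60\cdot4^{-E_{j-1}}$.

If $T\le t^*$, then $T$ is quiet, and Lemma 4.3(a) gives $S_t\le204\cdot4^{-T}$ for all $t\ge T$. Since $T\le2^T\le T'-T$, we have $E_j=10T'\le20C_04^T2^{-n}$. So the sum of $S_t$ over $[T,E_j)$ is at most $4080C_02^{-n}$. Part (a) now follows from Lemma 4.3(c).

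For part (b), assume that $E_j\le t^*$, so that all times before $E_j$ are safe.

*During the pulse.* If the flag is up and $y\le20s$, then $y^*=0$, and so $y'\le y/100\le20s'$. Therefore $y_{T+k}\le20\cdot100^{-k}s_T$ for $T+k\le T'$.

At time $T$ we have $x^*\ge50s_T$, and hence $x_{T+1}\ge49s_T$. At later times, $x^*\ge x-2y$ gives $x'\ge\rho x-2y$. The product of the factors $\rho$ from time $T+1$ to time $t-1$ is $w_t/w_{T+1}\ge0.99$. Thus, for $T<t<T'$,
$$x_t\ge0.99\cdot49s_T-2\sum_{k\ge1}20\cdot100^{-k}s_T\ge s_T.$$
So $S_t\ge s_T\ge4^{-T}$ throughout $[T,T')$. By Lemma 4.3(c), $D$ decreases during the pulse by at least $(T'-T)4^{-T}\ge2^{-n}$.

*After the pulse.* The flag is down during $[T',10T')$. At a time with $x>2y$ we have $y^*=2y+s$, and so $y'\ge1.9y+0.9s$. If this held at all times in $[T',4T')$, we would get
$$y_{4T'}\ge0.9\cdot1.9^{3T'-1}\cdot4^{-T'}>10^{-5},$$
contrary to Lemma 4.3(a). So $x\le2y$ at some time before $4T'$. By (9), this inequality persists until time $10T'$, and
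$$x_{4T'+k}\le100^{-k}\qquad(0\le k\le6T').$$

For $k\ge2T'$ we have $100^{-k}\le4^{-(4T'+k)}$. Hence $x\le s$ at all times in $[6T',10T']$. In this interval, (8) and (9) give
$$y'/s'\le(y/s)/20+10.$$
At time $6T'$ the ratio $y/s$ is at most $4^{6T'}$. At time $10T'$ it is therefore at most $20^{-4T'}4^{6T'}+200/19\le20$. So $E_j$ is quiet. $\square$

## 5. THE LIMITS OF IEWF

### 5.1. The Smallest Value

THEOREM 5.1. *For all rationals $0<A<B$ there is an instance with integer capacities that has the following property. A number $\alpha\in[A,B]$ is the limit of the smallest flow value for some rational initial splits if and only if $\alpha$ is left computable.*

*Positive rational initial splits with limit $\alpha$ can be computed from a program for any nondecreasing sequence of rationals in $[A,B]$ that converges to $\alpha$.*

PROOF. Necessity is Lemma 2.2. For sufficiency, by Lemma 3.1 it is enough to find suitable splits for the system $\mathcal S$.

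Every left computable $\alpha\in[A,B]$ is the limit of a computable nondecreasing sequence $\alpha_1,\alpha_2,\dots$ of rationals in $[A,B]$. Given such a sequence, put $\theta_j=c/\alpha_j$. The sequence $\theta_j$ is nonincreasing, lies in $[d+6,\,c/A]$, and tends to $c/\alpha$. We need a run in which $D_t\to c/\alpha$.

Consider the following procedure, on input $(\pi,j)$ with $j\ge1$.

(1) Find $E_{j-1}$ by simulating $U$ on $\pi$ to the end of pulse $j-1$. For $j=1$, take $E_0=t_0$.

(2) Simulate the run of $\pi$ in $\mathcal S$ up to time $E_{j-1}$, and compute the rational number
$$G_j=D_{E_{j-1}}-C\,4^{-E_{j-1}}-\theta_j.$$

(3) If $G_j>0$, output the least integer $n\ge0$ with $2C\,2^{-n}<G_j$. Otherwise output $0$.

For $j=0$ the procedure outputs $0$. By Kleene's recursion theorem [Rogers 1967], we can compute a program $\pi$ such that $\varphi_\pi(j)$ is the result of the procedure on $(\pi,j)$ for all $j$. The procedure halts whenever $\varphi_\pi(1),\dots,\varphi_\pi(j-1)$ are defined, so $\varphi_\pi$ is total. We use the run of this $\pi$.

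We claim that $E_{j-1}<t^*$ and $G_j>0$ for every $j\ge1$. For $j=1$, the initial time is safe, and $D_{t_0}\ge1+W/2=1+c/A$. So $G_1>0$ by (7).

Suppose that the claim holds for $j$. By Lemma 4.4(a) and the choice of $n_j$,
$$D_t>\theta_j+C\,2^{-n_j}\qquad\text{for }E_{j-1}\le t\le\min(E_j,t^*).\tag{10}$$
Since $\theta_j\ge d+6$, all these times are safe by Lemma 4.3(b). Hence $E_j<t^*$. Also $E_j\ge n_j$ and $\theta_{j+1}\le\theta_j$, so (10) at $t=E_j$ gives $G_{j+1}>0$. This proves the claim.

Lemma 4.4(b) now applies to every $j$ and gives $\sum_j2^{-n_j}\le D_{t_0}$. Thus $n_j\to\infty$. Whenever $n_j\ge1$, its minimality implies $0<G_j\le4C\,2^{-n_j}$. So $G_j\to0$, and therefore $D_{E_{j-1}}\to c/\alpha$. Since $D_t$ is monotone, the smallest value $c/D_t$ tends to $\alpha$. $\square$

### 5.2. An Individual Commodity

THEOREM 5.2. *For all rationals $0<A<B$ there are an instance with integer capacities and a commodity $o$ in it with the following property. A number $\xi\in[A,B]$ is the limit of the value of $o$ for some rational initial splits if and only if $\xi$ is weakly computable. The splits can be taken positive.*

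PROOF. Necessity is Lemma 2.2. For sufficiency, take two disjoint copies, marked $+$ and $-$, of the system $\mathcal S$ built for the interval $[A/8,B]$. Add a single-route commodity $o$ and the constraint
$$f(o)+\sum_i\omega_if(p_i^+)+f(r^-)\le c+A/2.\tag{11}$$

Write $\xi$ as a difference of two left computable numbers. By shifting them by suitable rationals, we obtain left computable numbers $\alpha,\beta$ with
$$\xi=A/2+\alpha-\beta,\qquad\beta\in[A/8,A/4].$$
Then $\alpha\in[A/8,B]$. Choose splits as in the proof of Theorem 5.1 so that, with the two copies running separately, the values $a^+$ and $a^-$ of their readers tend to $\alpha$ and $\beta$. By monotonicity, $a^-\le A/4$ in every iteration.

In each iteration, combine the two schedules from the proof of Lemma 3.4, and close $o$ at level
$$\tau(o)=A/2+a^+-a^-.$$
Since $\sum_i\omega_if(p_i^+)=c-a^+$, constraint (11) is tight. Its other routes close at levels $a^+$ and $a^-$, and $\tau(o)\ge a^++A/4\ge\max(a^+,a^-)$.

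By Lemma 3.2 and induction on the iterations, the two copies behave as they do separately, and $o$ has value $\tau(o)$. This value tends to $\xi$. Lemma 3.1 turns the system into an instance. $\square$

COROLLARY 5.3. *Consider runs of IEWF on instances with integer capacities, starting from uniform splits. The limits of the smallest value are exactly the positive left computable numbers. The limits of the values of individual commodities are exactly the positive weakly computable numbers.*

PROOF. Necessity is Lemma 2.2. For sufficiency, choose $[A,B]$ to contain the given number. Apply the second part of Lemma 3.1 to the system and the splits constructed for Theorem 5.1 or Theorem 5.2. $\square$

### 5.3. When to Stop

A *stopping rule* is an algorithm that reads the instance and the initial splits, may follow the run for as long as it wishes, and then names an iteration. Examples are a computable bound on the number of iterations, and the rule that stops when two consecutive flows differ by less than a given positive rational tolerance.

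COROLLARY 5.4. *For every integer $R\ge2$ there is an instance with integer capacities for which the following hold.*

(a) *No algorithm decides, given positive rational initial splits for which the smallest value converges to either $1$ or $R$, which of the two cases occurs.*

(b) *For every stopping rule that always halts, there are positive rational initial splits for which the smallest value is at most $1$ in the named iteration, but converges to $R$.*

*Both statements also hold with uniform initial splits when the instance is part of the input.*

PROOF. Use Theorem 5.1 with $A=1$ and $B=R$. Given a Turing machine, let $\alpha_j=R$ if it halts within $j$ steps, and let $\alpha_j=1$ otherwise. We can compute splits whose limit is $R$ if the machine halts and $1$ if it does not. This proves (a).

When the limit is $1$, the smallest value never exceeds $1$, by Lemma 2.2. If (b) failed for some rule, we could therefore decide the problem in (a) by comparing the smallest value in the named iteration with $1$.

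The last assertion follows because the second part of Lemma 3.1 is effective. $\square$

Finally, let $\Omega\in(0,1)$ be the halting probability of a universal prefix-free machine. It is left computable, and its first $n$ binary digits have prefix-free Kolmogorov complexity at least $n-O(1)$ [Chaitin 1975].

COROLLARY 5.5. *There is an instance with integer capacities on which IEWF, started from uniform splits, has smallest value converging to $\Omega$. Let $N(n)$ be the first iteration in which this value is within $2^{-n}$ of $\Omega$. Then, for every computable function $g$, we have $N(n)>g(n)$ for all sufficiently large $n$.*

PROOF. The instance exists by Corollary 5.3. If $N(n)\le g(n)$, then by monotonicity the smallest value in iteration $g(n)$ is within $2^{-n}$ of $\Omega$. This value is computable from $n$. Together with a constant number of further bits, it determines the first $n$ digits of $\Omega$. These digits then have complexity $O(\log n)$, which is possible for only finitely many $n$. $\square$
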